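# Learning and Fairness with Many Objectives: The Minimax Regret of Concave-Utility Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**—When one action affects many parties, a fair decision is in general a lottery over actions. We study a stochastic bandit with $K$ arms and $N$ objectives. The lottery of each round is scored by a concave Lipschitz utility of its expected reward vector, such as the smallest coordinate. Confidence-bound algorithms have regret $O(\sqrt{KT\log(KNT)})$ over $T$ rounds, so they pay for the objectives once per arm. We show that the two costs are almost, but not exactly, additive. For long horizons the minimax regret is
$$\Theta\Big(\sqrt{KT}+(\log K)^{1/4}\sqrt{T\log N}\Big),$$
and we determine it up to universal constants for all $K$, $N$ and $T$. The upper bound is attained by an anytime mirror-descent algorithm. The lower bound holds for egalitarian welfare and shows that fairness in every round is strictly harder than fairness on average.

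**Index Terms**—Multi-Armed Bandits, Concave Utility, Egalitarian Welfare, Minimax Regret, Constraints

## I. Introduction

Shared systems often pick a single action that affects many parties. A base station picks one configuration for all receivers, and a platform picks one policy for all users. The parties usually disagree about the best action, so a fair decision requires a lottery. A lottery is judged by a concave function of the expected rewards it gives to the parties. A standard example is egalitarian welfare, the smallest of these rewards.

The number $N$ of objectives can be far larger than the number $K$ of actions. If we protect every subgroup described by a family of rules, or test a data mixture against every model in a class, then $\log N$ is a description length. If there are $S$ outcomes and we want their distribution to be close to a target in total variation, there is one objective per event, and $\log N$ has order $S$. In such problems a factor $\log N$ is not negligible.

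When the reward distributions are unknown, the learner can be scored in two ways. The first applies the utility to the time average of its lotteries. An unfair round can then be cancelled by a later round that is unfair in the opposite direction, and regret $O(\sqrt{T(K+\log N)})$ is achievable. The second, which is usual in fair multi-agent bandits, applies the utility to the lottery of each round. Here the best bound we know of is $O(\sqrt{KT\log(KNT)})$.

This leaves open whether a learner that must be fair in every round pays for the objectives once, or once per arm. We settle the question. Our contributions are the following.

- In Section III we give an algorithm, Anchored Mirror Descent, with regret $O(\sqrt{KT}+(\log K)^{1/4}\sqrt{T\log N})$. When $\log N=K$, this replaces $K\sqrt T$ by $(\log K)^{1/4}\sqrt{KT}$.
- In the same section we give a bound that depends on the objectives only through their Rademacher complexity.
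- In Section IV we prove a lower bound matching the first result, and obtain the minimax regret for every horizon. The same rate governs constrained bandits when violations cannot cancel.

**Related Work:** Bandits with concave rewards were introduced in [1]. The optimistic algorithm there keeps a confidence interval for each arm and objective. It is analysed for the time average, but the same argument gives the per-round bound quoted above. Other utilities of the average allocation are treated in [2], [3]. Per-round welfare regret is studied in [4]–[6], mainly for Nash welfare, and our regret is the one defined for general welfare functions in [6]. Errors that cannot cancel are also studied in constrained learning [7], [8].

Additive bounds for the time average come from playing a bandit algorithm against a full-information algorithm [9]–[11]. They give no control over individual iterates. Additive sample complexities for multi-distribution learning with VC classes are proved in [12], [13], where a sample costs the same whichever mixture it is drawn from. The closest technique to ours is that of [12], which reuses samples through weighted empirical means and bounds the trajectory of the weights. We control the weights by a penalty instead.

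We also use the Tsallis regularizer [14], the dual update of [1], and a correction that moves a variance term onto the comparator, as in [15]. The martingale step in Claim 2 follows [16], and the mixture calculation in Claim 4 is Ingster's [17].

## II. Problem Setting

There are $K\ge2$ arms and $N\ge2$ objectives. Arm $a$ has an unknown distribution on $[0,1]^N$ with mean $\mu_a$. As in [1], [6], the coordinates of a reward vector may be dependent. A *lottery* $p$ is a probability vector on the arms, and $\mu(p)=\sum_ap_a\mu_a$.

The learner knows a concave utility $f:[0,1]^N\to\mathbb R$ with $|f(x)-f(y)|\le\|x-y\|_\infty$. Examples are $f(x)=\min_jx_j$, generalized Gini welfare, and minus the $\ell_\infty$ distance to a convex set. At every $x$ there is a supergradient $\phi$ with
$$\|\phi\|_1\le1,\qquad f(y)\le f(x)+\langle\phi,y-x\rangle\quad\text{for all }y. \tag{1}$$
This follows by applying the minimax theorem to $f(x)=\max_y\min_{\|\phi\|_1\le1}\{f(y)+\langle\phi,x-y\rangle\}$.

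In round $t$ the learner chooses a lottery $w_t$ based on the past and draws $A_t\sim w_t$. It then observes a fresh reward vector $X_t$ from arm $A_t$. Let $p^*$ maximize $f(\mu(p))$. The *gap* $\Delta(p)=f(\mu(p^*))-f(\mu(p))$ is convex and lies in $[0,1]$. The regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Delta(w_t).$$

Let $\mathcal R^*(K,N,T)$ be the supremum over $f$ of the minimax value of $\mathcal R_T$. Logarithms are natural unless marked otherwise, and we write
$$D=\log(2N),\qquad L=2+2\log_2K .$$

## III. Algorithm

Separate confidence intervals cost $\sqrt{\log N}$ on every arm, because each arm has its own worst-estimated objective. However, a single objective is unlikely to be badly estimated on many arms at once. If arm $a$ has been pulled $k_a$ times, the part of the error in $\mu(p)$ that depends on $N$ is only about $(D\sum_ap_a^2/k_a)^{1/2}$.

The algorithm keeps an internal lottery $p_t$ and charges it for this sum through a penalty $\gamma_t$. A fixed comparator pays only a harmonic sum, of order $L$. The running average of the $p_t$ has a better guarantee than the $p_t$ themselves. The algorithm therefore gives weight only $\beta$ to $p_t$, and the rest to an average that includes an *anchor* $z$ from the previous epoch.

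Playing $p_t$ then costs about $\sqrt{\beta LDT}$, and learning from this fraction of the rounds costs about $\sqrt{DT/\beta}$. The two balance at $\beta=L^{-1/2}$. A second penalty $\kappa_t$ prevents any loss in the $\sqrt{KT}$ term.

Time and samples are counted afresh in each epoch. Let $k_{t,a}$ be the number of pulls of arm $a$ before round $t$. For $k\ge1$, let $\underline k=2^{\lfloor\log_2k\rfloor}$. The estimate $\hat\mu_{t,a}$ is the mean of the first $\underline{k_{t,a}}$ samples of arm $a$, or $0$ if there are none. Define
$$B(p',p)=\sum_a\frac{(\sqrt{p'_a}-\sqrt{p_a})^2}{\sqrt{p_a}},$$
the Bregman divergence of $-2\sum_a\sqrt{p_a}$.

---

**Anchored Mirror Descent (AMD)**

**Input:** $K,N,f$. Set $\beta=L^{-1/2}$ and $\Lambda=K+D/\beta$. Let $z$ be uniform.

**For** each epoch length $n=1,2,4,\dots$:

1. Set $R=\sqrt{\Lambda n}$, $\eta=\sqrt K/(48R)$, $\lambda=\sqrt{\beta D/n}$ and $c=\beta^3R$. Let $k_0$ be the least of $1,2,4,\dots$ that is at least $n/K^2$. Let $p_1$ be uniform and $G_0=0\in\mathbb R^N$.
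2. **For** $t=1,\dots,n$:
   - (a) Let $u_t=z+\frac1n\sum_{s\le t}p_s$. Play $w_t=\beta p_t+(1-\beta)u_t/\|u_t\|_1$ and observe $A_t,X_t$.
   - (b) Let $\theta_{t,j}=\sinh(\lambda G_{t-1,j})/\sum_i\cosh(\lambda G_{t-1,i})$.
   - (c) Let $y_t$ maximize $f(y)-\langle\theta_t,y\rangle$ on $[0,1]^N$. Set $g_t=y_t-(p_{t,A_t}/w_{t,A_t})X_t$ and $G_t=G_{t-1}+g_t$.
   - (d) Let $\phi_t$ satisfy (1) at $x=\sum_ap_{t,a}\hat\mu_{t,a}$.
   - (e) Let $\gamma_{t,a}=\min\{1,c\,p_{t,a}/k_{t,a}\}$ if $k_{t,a}\ge k_0$, and $\gamma_{t,a}=0$ otherwise. Let $\kappa_{t,a}=96\eta\sqrt{p_{t,a}}/w_{t,a}$.
   - (f) Let $\ell_{t,a}=\dfrac{\mathbb 1\{A_t=a\}}{w_{t,a}}\big(2-\langle\theta_t+\beta\phi_t,X_t\rangle\big)+\gamma_{t,a}+\kappa_{t,a}$.
   - (g) Let $p_{t+1}$ be the lottery minimizing $\eta\langle\ell_t,p\rangle+B(p,p_t)$.
3. Set $z\leftarrow\frac1n\sum_{t\le n}p_t$.

---

A round takes $O(KN)$ arithmetic operations, the two calls to $f$ in (c) and (d), and a one-dimensional search in (g).

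### A. Regret Analysis

All proofs are in the Appendix. Our first result holds for every horizon.

**Theorem 1.** *On every instance and for every $T$, AMD satisfies*
$$\mathcal R_T\le1700\sqrt{T\big(K+\sqrt L\,\log(2N)\big)}.$$
*If it is instead run with any $\beta\in(0,\frac12]$ and with $\phi_t=0$, $\gamma_t=0$, then*
$$\mathcal R_T\le1700\sqrt{T(K+D/\beta)}+\beta T .$$

Next we remove the dependence on $N$ for structured objectives. Suppose that all reward vectors lie in a known set $\mathcal X\subseteq[0,1]^N$. With independent random signs $\epsilon_i$, let
$$\mathrm{Rad}_T=\sup_{x_1,\dots,x_T\in\mathcal X}\mathbb E\Big\|\sum_{i=1}^T\epsilon_ix_i\Big\|_\infty .$$

**Theorem 2.** *A variant of AMD that knows $T$ satisfies*
$$\mathcal R_T=O\Big(\sqrt L\,\big(\mathrm{Rad}_T+\sqrt{KT\log L}\big)\Big).$$

Objectives of pseudo-dimension $d$ have $\mathrm{Rad}_T=O(\sqrt{dT})$. The bound is then $\sqrt{T(K+d)}$ up to factors logarithmic in $K$ alone.

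## IV. Lower Bound

The factor $(\log K)^{1/4}$ cannot be removed. In our hard instances the arms are the leaves of a binary tree of depth $m$, and the best leaf has to be found level by level. Each wrong subtree hides two defects. The small defects add up across levels, so every lottery over wrong leaves is suboptimal. The large defects, $\sqrt m$ times bigger, make exploring a new level expensive.

**Theorem 3.** *Let $m,q$ be positive integers with $2^m\le K$, $4^{qm}\le N$, $q\ge20m$ and $qm^{5/2}\le T$. For $f(x)=\min_jx_j$, every policy has an instance on which*
$$\mathcal R_T\ge\tfrac1{160}\sqrt{Tq\,m^{3/2}} .$$

Together with Theorem 1, this determines the minimax regret.

**Theorem 4.** *For all $K,N\ge2$ and $T\ge1$, $\mathcal R^*(K,N,T)$ is within universal constant factors of*
$$\Psi=\min\Big\{T,\ \sqrt{KT}+\min\big\{(\log K)^{1/4}\sqrt{T\log N},\ T^{2/3}(\log N)^{1/3}\big\}\Big\}.$$
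*The lower bound holds for egalitarian welfare.*

For $T\ge K+(\log K)^{3/2}\log N$, this is the rate in the abstract. If also $\log N\ge K$, it exceeds the time-averaged bound by a factor of order $(\log K)^{1/4}$.

The result carries over to constrained bandits. Let coordinate $0$ be a reward and coordinates $1,\dots,N$ be costs with known thresholds $\tau_j$. Let OPT be the best expected reward of a feasible lottery, and put
$$r(p)=(\mathrm{OPT}-\mu(p)_0)_+,\qquad V(p)=\max_{j\ge1}(\mu(p)_j-\tau_j)_+ .$$

**Corollary 1.** *Suppose some lottery meets all constraints with a known margin $\zeta\in(0,1]$. Then a policy achieves $\mathbb E\sum_t[\zeta r(w_t)+V(w_t)]=O(\Psi)$. For $\zeta=\frac12$ and $K\ge3$, this order is optimal.*

## V. Conclusion and Future Extensions

We determined the minimax regret of bandits whose lotteries are scored in every round by a concave Lipschitz utility. The term $\log N$ is multiplied by $\sqrt{\log K}$ under the square root, rather than by $K$, and this multiplier is necessary.

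Our hard instances use dependent coordinates. It remains open whether independent coordinates allow the rate $\sqrt{T(K+\log N)}$. High-probability bounds and linearly structured arms are also left for future work.

## VI. Appendix

We start with two standard facts from online learning.

**Lemma 1.** *Let $p$ be a positive lottery, let $\ell\ge0$, and let $p^+$ minimize $\eta\langle\ell,\cdot\rangle+B(\cdot,p)$ over lotteries. Then $p^+$ is positive, and for every lottery $p'$,*
$$\langle\ell,p-p'\rangle\le\frac{B(p',p)-B(p',p^+)}\eta+\eta\sum_ap_a^{3/2}\ell_a^2 .$$

*Proof.* The regularizer has infinite slope at zero, so $p^+$ is positive. The three-point identity gives
$$\eta\langle\ell,p^+-p'\rangle\le B(p',p)-B(p',p^+)-B(p^+,p).$$
With $x=\sqrt{p_a}$ and $y=\sqrt{p^+_a}$, coordinate $a$ of $\eta\langle\ell,p-p^+\rangle-B(p^+,p)$ is at most $2\eta\ell_ax(x-y)-(x-y)^2/x\le\eta^2\ell_a^2x^3$. ∎

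**Lemma 2.** *For any vectors $g_s\in\mathbb R^N$, let $G_t=\sum_{s\le t}g_s$ and define $\theta_t$ by step (b). Then $\|\theta_t\|_1\le1$ and*
$$\|G_t\|_\infty\le\frac D\lambda+\sum_{s\le t}\Big(\langle\theta_s,g_s\rangle+\frac\lambda2\|g_s\|_\infty^2\Big).$$

*Proof.* The norm bound holds because $|\sinh|\le\cosh$. The potential $\lambda^{-1}\log\sum_j2\cosh(\lambda G_{t,j})$ starts at $D/\lambda$ and dominates $\|G_t\|_\infty$. Hoeffding's lemma bounds its increments by the summands. ∎

### Proof of Theorem 1

Fix an epoch of length $n$ and condition on its anchor $z$, which is positive. Write $\mathbb E_s$ for expectation given the history before round $s$. Put
$$\bar p_t=\frac1t\sum_{s\le t}p_s,\qquad v_s=\mu(p^*)-\mu(p_s),\qquad\Phi(p)=\sum_a\frac{p^*_a}{\sqrt{p_a}} .$$
Since $\beta\le\frac12$, $\|u_s\|_1\le2$ and $\Lambda\ge K$, we have
$$w_s\ge\beta p_s,\qquad w_s\ge\frac{u_s}4\ge\frac{p_s}{4n},\qquad\eta^2n\le\frac1{2304}. \tag{2}$$
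The next three claims hold for every $t\le n$.

**Claim 1:**
$$\mathbb E\sum_{s\le t}\big[\langle\theta_s+\beta\phi_s,v_s\rangle+\langle\gamma_s,p_s-p^*\rangle\big]+\frac{\mathbb E\Phi(p_{t+1})}\eta\le\frac{2\sqrt K+\Phi(z)/6}\eta+R .$$

We apply Lemma 1 with $p'=p^*$. The factor $2-\langle\theta_s+\beta\phi_s,X_s\rangle$ lies in $[0,4]$, so $\ell_s\ge0$. Also
$$\mathbb E_s\langle\ell_s,p_s-p^*\rangle=\langle\theta_s+\beta\phi_s,v_s\rangle+\langle\gamma_s+\kappa_s,p_s-p^*\rangle .$$
The second-order term satisfies
$$\eta\sum_ap_{s,a}^{3/2}\,\mathbb E_s\ell_{s,a}^2\le3\eta\sum_ap_{s,a}^{3/2}\Big(\frac{16}{w_{s,a}}+1+\kappa_{s,a}^2\Big)\le\langle\kappa_s,p_s\rangle+3\eta .$$
Indeed, its first part equals $\frac12\langle\kappa_s,p_s\rangle$. Its last part is no larger, because $3\eta\sqrt{p_{s,a}}\,\kappa_{s,a}=288\eta^2p_{s,a}/w_{s,a}\le\frac12$ by (2). Thus $\langle\kappa_s,p_s\rangle$ cancels.

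It remains to bound the comparator's penalty. With $u_0=z$, we have $p_{s,a}/u_{s,a}^2\le n(1/u_{s-1,a}-1/u_{s,a})$, so $\sum_sp_{s,a}/u_{s,a}^2\le n/z_a$. Cauchy–Schwarz gives $\sum_s\sqrt{p_{s,a}}/u_{s,a}\le n/\sqrt{z_a}$. By (2),
$$\sum_s\langle\kappa_s,p^*\rangle\le384\eta n\,\Phi(z)\le\frac{\Phi(z)}{6\eta}.$$
Finally, $B(p^*,p_1)-B(p^*,p_{t+1})\le2\sqrt K-\Phi(p_{t+1})$ and $3\eta n\le R$. Summing Lemma 1 proves the claim.

**Claim 2:** $\mathbb E\sum_{s\le t}\langle\theta_s,v_s\rangle\ge t\,\mathbb E\Delta(\bar p_t)-4R$.

Let $\bar g_s=\mathbb E_sg_s=y_s-\mu(p_s)$. The choice of $y_s$ gives
$$\langle\theta_s,v_s\rangle\ge f(\mu(p^*))-f(y_s)+\langle\theta_s,\bar g_s\rangle .$$
Concavity and the Lipschitz property give $\sum_{s\le t}f(y_s)\le tf(\mu(\bar p_t))+\|\sum_{s\le t}\bar g_s\|_\infty$.

Both $\|g_s\|_\infty$ and $\|g_s-\bar g_s\|_\infty$ are at most $\max\{1,p_{s,A_s}/w_{s,A_s}\}$. The conditional second moment of this bound is at most $1+\sum_ap_{s,a}^2/w_{s,a}\le2/\beta$.

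Apply Lemma 2 to $(g_s)$, and separately to $(g_s-\bar g_s)$. In the second application the linear terms have mean zero. The triangle inequality yields
$$\mathbb E\Big\|\sum_{s\le t}\bar g_s\Big\|_\infty\le\mathbb E\sum_{s\le t}\langle\theta_s,\bar g_s\rangle+\frac{2D}\lambda+\frac{2\lambda n}\beta .$$
The last two terms sum to $4\sqrt{Dn/\beta}\le4R$, which proves the claim.

**Claim 3:** $\mathbb E\sum_{s\le t}\big[\beta\langle\phi_s,v_s\rangle+\langle\gamma_s,p_s-p^*\rangle\big]\ge\beta\,\mathbb E\sum_{s\le t}\Delta(p_s)-17R$.

Let $\delta_s=\|\sum_ap_{s,a}(\hat\mu_{s,a}-\mu_a)\|_\infty$. By (1) and the Lipschitz property,
$$\langle\phi_s,v_s\rangle\ge\Delta(p_s)-2\delta_s. \tag{3}$$

Draw the samples of each arm in advance. Let $e_{a,k}\in[-1,1]^N$ be the error of the estimate of $\mu_a$ after $k$ pulls. We split this error into an allowance $b$ and an excess $d$:
$$b_{a,k}=\begin{cases}\|e_{a,k}\|_\infty,&k<k_0,\\(\beta\underline k)^{-1/2},&k\ge k_0,\end{cases}\qquad d_{a,k,j}=(|e_{a,k,j}|-b_{a,k})_+ .$$
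Let $\mathcal J$ be the set of powers of two in $[k_0,n]$, so that $|\mathcal J|\le L-1$. Define
$$Z_{a,j}=\max_{k\in\mathcal J}k\,d_{a,k,j}^2,\qquad Z=\max_j\sum_aZ_{a,j}.$$

*The excess.* Hoeffding's inequality gives $\mathbb P\{Z_{a,j}>x\}\le2Le^{-2\sqrt L}e^{-2x}\le\beta e^{-2x}$ for $x\ge0$. The last step uses $2y^3e^{-2y}\le1$ at $y=\sqrt L$. Hence $\mathbb Ee^{Z_{a,j}}\le1+\beta$. These variables are independent across arms, so
$$\mathbb EZ\le\log\big(N(1+\beta)^K\big)\le\beta\Lambda .$$

For $k=k_{s,a}\ge k_0$ we have
$$2\beta p_{s,a}d_{a,k,j}\le p_{s,a}\gamma_{s,a}+\beta^2k\,d_{a,k,j}^2/c. \tag{4}$$
If $\gamma_{s,a}=1$, this holds because $2\beta d_{a,k,j}\le1$. Otherwise it is the AM–GM inequality. The excess vanishes for $k<k_0$, and $k\le2\underline k$. Therefore
$$2\beta\delta_s\le2\beta\sum_ap_{s,a}b_{a,k_{s,a}}+\langle\gamma_s,p_s\rangle+2\beta^2Z/c. \tag{5}$$
Over the epoch, the last term has expected sum at most $2n\beta^3\Lambda/c=2R$.

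*The allowance.* For the analysis, realize the draw from $w_s$ with a coin $\xi_s$ of bias $\beta$, drawing from $p_s$ when $\xi_s=1$. For any $h_{s,a}\ge0$ determined before round $s$,
$$\beta\,\mathbb E\sum_ap_{s,a}h_{s,a}=\mathbb E[\xi_sh_{s,A_s}]. \tag{6}$$
Take $h_{s,a}=b_{a,k_{s,a}}$ and sum over the epoch. Each pair $(a,k)$ equals $(A_s,k_{s,A_s})$ in at most one round.

- Pairs with $k=0$ contribute at most $\min\{K,n\}\le\sqrt{Kn}$.
- For $1\le k<k_0$, the sub-Gaussian maximal inequality gives $\mathbb E\|e_{a,k}\|_\infty\le\sqrt{D/k}$. Since $k_0-1\le2n/K^2$, these pairs contribute at most $2K\sqrt{D(k_0-1)}\le2\sqrt{2Dn}$.
- For $k\ge k_0$, we have $b_{a,k}\le\sqrt{2/(\beta k)}$. If arm $a$ has $n_a$ pulls with $\xi_s=1$, they contribute at most $2\sqrt{2n_a/\beta}$. Since $\mathbb E\sum_an_a=\beta n$, the expected total is at most $2\sqrt{2Kn}$.

So the first term on the right of (5) has expected sum at most $14R$.

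*The comparator.* By (6), for every arm $a$,
$$\mathbb E\sum_s\gamma_{s,a}\le\frac c\beta\sum_{k=k_0}^n\frac1k\le\frac{cL}\beta=R .$$
Combining these three bounds with (3) and (5) proves Claim 3.

We now combine the claims. Since $\sqrt K/\eta=48R$, their error terms total $22R\le\sqrt K/(2\eta)$. Thus
$$\mathbb E\Big[t\Delta(\bar p_t)+\beta\sum_{s\le t}\Delta(p_s)+\frac{\Phi(p_{t+1})}\eta\Big]\le\frac{\frac52\sqrt K+\Phi(z)/6}\eta. \tag{7}$$
All terms on the left are nonnegative.

By induction, every anchor satisfies $\mathbb E\Phi(z)\le3\sqrt K$. The uniform lottery has $\Phi=\sqrt K$. If the bound holds for $z$, then (7) gives it for every $p_t$, and convexity of $\Phi$ gives it for the next anchor.

Hence the right side of (7) has expectation at most $3\sqrt K/\eta=144R$. Applied to the previous epoch, this gives $n\,\mathbb E\Delta(z)\le144\sqrt2R$. The same inequality is trivial in the first epoch. By convexity,
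$$\Delta(w_t)\le\beta\Delta(p_t)+\Delta(z)+\tfrac tn\Delta(\bar p_t).$$
So the epoch has regret at most $144(2+\sqrt2)\sqrt{\Lambda n}$. Every epoch begun by round $T$ has $n\le T$, and therefore
$$\mathcal R_T\le144(2+\sqrt2)^2\sqrt{\Lambda T}\le1700\sqrt{\Lambda T}.$$

For the second statement, Claims 1 and 2 use only $\beta\le\frac12$. They give (7) without its middle term. We then bound $\beta\Delta(p_t)$ by $\beta$. ∎

*Remark.* The known time-averaged bound is a special case of this argument. Run one epoch with $n=T$, $\beta=1$ and $\phi_t=\gamma_t=\kappa_t=0$. Claim 2 remains valid, and with Lemma 1 it gives
$$T\,\mathbb E\Delta(\bar p_T)\le2\sqrt K/\eta+16\eta\sqrt K\,T+4R=O\big(\sqrt{T(K+D)}\big).$$

### Proof of Theorem 2

Run one epoch with $n=T$, $w_t=p_t$ and $\eta=T^{-1/2}$, with $c$ chosen below. Use the loss
$$\ell_{t,a}=\frac{\mathbb 1\{A_t=a\}}{p_{t,a}}\big(2-\tfrac12\langle\phi_t,X_t\rangle\big)+\gamma_{t,a}.$$
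Lemma 1 and (3) give
$$\tfrac12\mathcal R_T\le36\sqrt{KT}+\mathbb E\sum_t\big[\delta_t-\langle\gamma_t,p_t-p^*\rangle\big]. \tag{8}$$

Put $\sigma=6\,\mathrm{Rad}_T/\sqrt T$. Consider $W=\|\sum_i\alpha_i(X_i-\mathbb EX_i)\|_\infty$, where there are at most $T$ independent $X_i\in\mathcal X$ and $\sum_i\alpha_i^2\le1$. We claim that
$$\mathbb EW\le\sigma,\qquad\mathbb E\exp\big((W-\sigma)_+^2\big)\le2. \tag{9}$$

We use the classical reduction to equal weights; see [18] for the inequalities involved. Repeat $X_i$ exactly $\lceil\alpha_i^2T\rceil$ times, which gives at most $2T$ points. By Khintchine's inequality, the sum of the signs attached to $X_i$ has mean absolute value at least $|\alpha_i|\sqrt{T/2}$. Jensen's inequality and the contraction principle give
$$\mathbb E\Big\|\sum_i\alpha_i\epsilon_iX_i\Big\|_\infty\le\sqrt{2/T}\,\mathrm{Rad}_{2T}\le2\sqrt{2/T}\,\mathrm{Rad}_T .$$
Symmetrization yields the first part of (9). McDiarmid's inequality gives $\mathbb P\{W>\sigma+x\}\le e^{-2x^2}$, which yields the second.

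Let $Z'$ be the maximum of $\sum_ak_ae_{a,k_a,j}^2$ over $j$ and over all $(k_a)\in(\mathcal J\cup\{0\})^K$ with $\sum_ak_a\le T$. There are at most $L^K$ such count vectors, and
$$\sqrt{Z'}=\max_{(k_a)}\ \max_{\|x\|_2\le1}\Big\|\sum_ax_a\sqrt{k_a}\,e_{a,k_a}\Big\|_\infty .$$
Restricting $x$ to a $\frac12$-net of size at most $5^K$ loses at most a factor $2$. Each remaining norm is a variable of the form $W$. By (9),
$$\mathbb EZ'\le\bar Z:=8\sigma^2+8\log\big(2(5L)^K\big).$$

The argument for (4) and (5), with no allowance for $k\ge k_0$, gives
$$\delta_t\le\sum_{a:\,k_{t,a}<k_0}p_{t,a}\|e_{a,k_{t,a}}\|_\infty+\langle\gamma_t,p_t\rangle+\frac{Z'}{2c}.$$
By (9), $\mathbb E\|e_{a,k}\|_\infty\le\sigma\sqrt{2/k}$ for $1\le k\le T$. Counting pairs $(a,k)$ as in Claim 3, the first term has expected sum at most $\sqrt{KT}+4\sigma\sqrt T$. Likewise $\mathbb E\sum_t\langle\gamma_t,p^*\rangle\le cL$. Taking $c=\sqrt{T\bar Z/L}$ in (8) gives $\mathcal R_T=O(\sqrt{TL\bar Z})$, which is the stated bound. ∎

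### Proof of Theorem 3

Set
$$n=\lceil T/m^{3/2}\rceil,\qquad\varepsilon=\sqrt{q/(12n)},\qquad\rho=\sqrt m\,\varepsilon .$$
The assumptions give $\rho^2\le1/12$ and $n\le\min\{T,2T/m^{3/2}\}$.

The arms are the strings in $\{0,1\}^m$. Any surplus arms are known copies of a fixed arm and can be merged with it. For $a\ne b$, let $h(a,b)$ be the first position at which they differ.

Draw independently and uniformly an arm $a^*$, indices $\sigma_1,\dots,\sigma_m\in[2^{qm}]$, and indices $\sigma'_1,\dots,\sigma'_m\in[2^q]$. Define the classes $\mathcal C_h=\{a\ne a^*:h(a,a^*)=h\}$.

A pull of arm $a$ generates independent bits $Y_i$ for $i\in[2^{qm}]$ and $Y'_i$ for $i\in[2^q]$. They are fair, with two exceptions when $a\in\mathcal C_h$: the bit $Y_{\sigma_h}$ has mean $\frac12-\rho$, and $Y'_{\sigma'_h}$ has mean $\frac12-\varepsilon$. There are two kinds of objectives.

- Objective $i\in[2^{qm}]$ receives $Y_i$.
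- Objective $(b,i_1,\dots,i_m)\in\{0,1\}^m\times[2^q]^m$ receives $Y'_{i_{h(a,b)}}$ if $a\ne b$, and $\frac12$ if $a=b$.

Their number is $2^{qm}(1+2^m)\le N$. Surplus objectives always receive $1$. The reward vector is a known function of $(a,Y,Y')$, so we may let the learner observe $(Y,Y')$.

The listed objectives have mean at most $\frac12$ on every arm, with equality on $a^*$. The optimal value is therefore $\frac12$. The objectives $\sigma_h$ and $(a^*,\sigma'_1,\dots,\sigma'_m)$ show that
$$\Delta(w)\ge\Gamma(w):=\max\Big\{\rho\max_hw(\mathcal C_h),\ \varepsilon(1-w_{a^*})\Big\}\in[0,\rho].$$

Draw $T$ observations for each class in advance. After averaging over the hidden indices, these $m$ sequences are independent of each other and of $a^*$, with a common law $Q$ of full support. Let $\tilde Q$ be the law under which the first $n$ observations consist of independent fair bits, and the rest follow the conditional law of $Q$ given the first $n$. Using $\tilde Q$ in every class defines the *surrogate* experiment.

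**Claim 4:** The values of $\mathbb E\sum_t\Gamma(w_t)$ in the two experiments differ by at most $\varepsilon T/32$.

Consider $n$ samples of $M$ bits, in which one uniformly chosen coordinate has mean $\frac12-x$ throughout. Expanding the squared likelihood ratio shows that the $\chi^2$ divergence from fair bits is $((1+4x^2)^n-1)/M$. Since $e^{1/3}\le\sqrt2$, this is at most $2^{-qm/2}$ for $Y$ and at most $2^{-q/2}$ for $Y'$.

These two parts are independent, and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. Hence $\mathrm{TV}(Q,\tilde Q)\le2^{-q/4}\le2^{-5m}$. The expectations differ by at most
$$\rho T\,m\,2^{-5m}=\varepsilon Tm^{3/2}2^{-5m}\le\varepsilon T/32 .$$

From now on we work in the surrogate experiment. We maintain a disclosed prefix $\pi$ of $a^*$, initially empty. Let $\#(\pi)$ be the number of pulls so far of arms beginning with $\pi$.

Whenever a round ends with $|\pi|<m$ and $\#(\pi)=n$, a *disclosure* takes place. Further bits of $a^*$ are appended to $\pi$, one at a time, until $\#(\pi)\le n/2$ or $|\pi|=m$. Call a round *open* if it begins with $|\pi|<m$. Every open round begins with $\#(\pi)<n$.

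**Claim 5:** At every stage, given the history and the disclosed bits, $a^*$ is uniform among the strings beginning with $\pi$.

We argue by induction. The learner's choices, and each decision to disclose another bit, carry no new information about $a^*$. It remains to consider the observation in an open round.

If the pulled arm begins with $\pi$, it is $a^*$ or lies in a class $\mathcal C_h$ with $h>|\pi|$. All arms of such a class begin with $\pi$, so the class has had fewer than $n$ pulls. The observation therefore consists of fresh fair bits.

Otherwise the arm lies in a class determined by $\pi$. The conditional law of the observation then depends only on earlier observations from that class. In both cases the likelihood does not depend on the undisclosed bits, which proves the claim.

Let $U$ be the number of open rounds. Let $I$ be the number of open rounds in which the pulled arm begins with $\pi$. In an open round, suppose that $w_t$ gives mass $x$ to arms beginning with $\pi$. By Claim 5, $w_t(\mathcal C_{|\pi|+1})$ has conditional mean $x/2$, and $w_{t,a^*}$ has conditional mean at most $\frac12$. Thus
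$$\mathbb E\sum_t\Gamma(w_t)\ge\max\Big\{\frac\rho2\,\mathbb EI,\ \frac\varepsilon2\,\mathbb EU\Big\}. \tag{10}$$

Each disclosure requires at least $n/2$ new pulls counted by $I$, so there are at most $2I/n$ disclosures. Just before a bit is appended, $\#(\pi)\le n$, so at least one of the two extensions has count at most $n/2$. By Claim 5, each appended bit ends its disclosure with conditional probability at least $\frac12$. The final prefix $\pi_T$ therefore satisfies
$$\mathbb E|\pi_T|\le4\,\mathbb EI/n .$$

There are two cases.

- If $\mathbb P\{|\pi_T|<m\}\ge\frac12$, then $\mathbb EU\ge T/2$, and (10) is at least $\varepsilon T/4$.
- Otherwise $\mathbb EI\ge mn/8$, and (10) is at least $\rho mn/16\ge\varepsilon T/16$.

By Claim 4, the regret averaged over the true instances is at least
$$\frac{\varepsilon T}{32}\ge\frac1{32}\sqrt{\frac{Tqm^{3/2}}{24}}\ge\frac{\sqrt{Tqm^{3/2}}}{160}.\qquad∎$$

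### Proof of Theorem 4

For the upper bound, we use $\mathcal R_T\le T$ and the two parts of Theorem 1. In the second part we take $\beta=\frac12(D/T)^{1/3}$ when $T\ge D$. When $T<D$, we already have $T\le T^{2/3}D^{1/3}$.

For the lower bound, making all coordinates equal gives an ordinary bandit. The minimax regret of $K$-armed Bernoulli bandits is $\Omega(\min\{T,\sqrt{KT}\})$ [19, proof of Theorem 5.1]. Next put
$$D'=\min\{T,\tfrac12\log_2N\},\qquad m=\big\lfloor\min\{\log_2K,(T/D')^{2/3}\}\big\rfloor\ge1,\qquad q=\lfloor D'/m\rfloor .$$

If $q\ge20m$, Theorem 3 applies and gives $\mathcal R^*=\Omega(\sqrt{TD'\sqrt m})$. If $q<20m$, then $D'<20m^2$, so $D'\sqrt m=O(K)$. Since also $D'\sqrt m\le T$, the same bound follows from the ordinary bandit bound.

When $D'=T$, this bound has order $T$. Otherwise it has the order of the inner minimum in $\Psi$. Together with the ordinary bandit bound, this gives $\mathcal R^*=\Omega(\Psi)$. ∎

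### Proof of Corollary 1

Mix any lottery $p$ with the strictly feasible one, giving the latter weight $V(p)/(V(p)+\zeta)$. The mixture is feasible, so $\mu(p)_0-\mathrm{OPT}\le V(p)/\zeta$. Consider the concave 1-Lipschitz utility
$$f(x)=\tfrac13\Big(\zeta x_0-2\max_{j\ge1}(x_j-\tau_j)_+\Big).$$
Its optimal value is $\zeta\,\mathrm{OPT}/3$, and
$$3\Delta(p)=\zeta(\mathrm{OPT}-\mu(p)_0)+2V(p)\ge\zeta r(p)+V(p).$$
The upper bound follows from Theorem 4.

For the lower bound, take an instance from Theorem 3 with $K-1$ arms. Give these arms reward $1$ and costs $1-X_j$, and set all thresholds to $\frac12$. Add an idle arm with zero reward and zero costs, which has margin $\frac12$.

A lottery with mass $\alpha$ on the idle arm and $(1-\alpha)p$ on the others has $r=\alpha$ and $V\ge\Delta(p)-\alpha$, where $\Delta$ is the egalitarian gap. An egalitarian learner can simulate it by playing $p$ and discarding the observation with probability $\alpha$. Theorem 3 therefore also bounds $\mathbb E\sum_t[r(w_t)+V(w_t)]$ from below. Instances with zero costs give the ordinary bandit bound, and we conclude as in Theorem 4. ∎
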